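# A Short Proof of the Oracle Property of the Standard Error Adjusted Adaptive Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** SEA-lasso is the adaptive lasso weighted by reciprocal absolute t-statistics. Qian and Yang's main theorem asserts its selection consistency and asymptotic normality for $p=n^{\nu+o(1)}$ predictors, $0\le\nu<1$, given a well-conditioned design without dominant rows, errors with $2+\delta$ moments, and rate conditions on the tuning parameter and the smallest signal. We give a short proof. On a single event, one comparison of criterion values shows that the SEA-lasso fit lies within $o(1)$ of the least squares fit on the true model, and both conclusions follow from this bound. The original hypotheses suffice when $\nu>0$ or $p$ is bounded. In the remaining case the statement is false as printed, and we prove it under an additional tuning condition weaker than the one the original argument uses implicitly.

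**Key Words:** adaptive lasso; diverging number of predictors; model selection consistency; oracle least squares.

## 1 Introduction

A variable selection method has the oracle property (Fan and Li, 2001) if, asymptotically, it finds the true model and estimates the coefficients as well as if that model had been known. Consider the regression

$$y=X\beta+\epsilon,$$

where $X=(x_{ij})$ is a nonrandom $n\times p$ matrix of rank $p<n$ whose columns are centered and have Euclidean norm $\sqrt n$. The errors are independent draws from a fixed distribution with mean 0 and variance $\sigma^2\in(0,\infty)$.

The lasso (Tibshirani, 1996) does not have the oracle property in general. Zou (2006) obtained it for fixed $p$ by weighting the $l_1$ penalty with a preliminary estimate. Huang, Ma and Zhang (2008) and Zou and Zhang (2009) allowed $p$ to grow. To make the weights less sensitive to collinearity, Qian and Yang (2013) multiplied them by the OLS standard errors and called the result SEA-lasso. Their main theorem, Theorem 2 in the technical report version to which we refer throughout, is its oracle property with growing $p$.

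Their proof follows Zou and Zhang (2009). It introduces a second penalized estimator, restricted to the true model, and bounds its truncated risk. It then verifies the Karush–Kuhn–Tucker (KKT) conditions of the full problem by estimating three error terms. A further perturbation argument shows that no true predictor is lost. The underlying risk inequality and the proof of normality are taken from Zou and Zhang.

We show that the second penalized problem and the risk calculations can be dropped. It is enough to compare the SEA-lasso criterion at its minimizer and at the least squares estimate on the true model. The only outside results used are classical facts about sums of independent variables. The proof also repairs a gap in the original rate calculation, which in one boundary case requires a correction to the statement.

Section 2 gives the definitions and conditions and relates the argument to earlier work. Section 3 treats the boundary case, and section 4 records other consequences. The theorems and their complete proofs are in the Appendix.

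## 2 SEA-lasso

### 2.1 Definition

The quantities $p$, $X$ and $\beta$ may change with $n$. Let $\mathcal A=\{j:\beta_j\neq0\}$ have $q\ge1$ elements. A subscript $\mathcal A$ selects the corresponding coordinates or columns, and $\|\cdot\|$ is the Euclidean norm. Put $C_n=X^TX/n$ and $\Sigma_{\mathcal A}=X_{\mathcal A}^TX_{\mathcal A}$.

The OLS estimate $\hat\beta(\mathrm{ols})$ has standard errors

$$s_j=\hat\sigma\sqrt{(C_n^{-1})_{jj}/n},\qquad \hat\sigma^2=\|y-X\hat\beta(\mathrm{ols})\|^2/(n-p).$$

For a fixed $\gamma>0$ and nonrandom $\lambda_n>0$, the SEA-lasso estimate is

$$\hat\beta^*=\arg\min_{v}\ \|y-Xv\|^2+\lambda_n\sum_{j=1}^p w_j|v_j|,\qquad w_j=\Big(\frac{s_j}{|\hat\beta(\mathrm{ols})_j|}\Big)^{\gamma}. \tag{1}$$

If $\hat\beta(\mathrm{ols})_j=0$ we set $w_j=\infty$, with $\infty\cdot0=0$. The minimizer exists and is unique because $X$ has full column rank. The selected model is $\mathcal A_n^*=\{j:\hat\beta_j^*\ne0\}$. The oracle least squares estimate $\tilde\beta$ equals $\Sigma_{\mathcal A}^{-1}X_{\mathcal A}^Ty$ on $\mathcal A$ and zero elsewhere.

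### 2.2 Consistency of SEA-lasso

Write

$$\ell=\lambda_n/\sqrt n,\qquad \tau=\sqrt n\,\min_{j\in\mathcal A}|\beta_j|.$$

In this notation, the conditions of Qian and Yang are the following.

(a) The eigenvalues of $C_n$ lie in a fixed interval $[b,B]$ with $b>0$.

(b) $\max_i\sum_{j}x_{ij}^2/n\to0$.

(c) $E|\epsilon_1|^{2+\delta}<\infty$ for some $\delta>0$.

(d) $\log p/\log n\to\nu\in[0,1)$.

(e) $\ell/n^{\gamma/2}\to0$ and $\ell/n^{\nu(1+\gamma)/2}\to\infty$.

(f) $\sqrt p\,\ell/\tau^{\gamma}\to0$.

The lower bound in (e) is meant to make the penalty dominate the noise outside $\mathcal A$, while (f) makes the penalty negligible on $\mathcal A$. What remains is the noise on $\mathcal A$. A comparison with $\beta$ retains this noise, so it yields only a rate, and the limit law needs another argument. A comparison with $\tilde\beta$ removes it exactly, because the oracle residual is orthogonal to the true predictors. The resulting bound is

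$$\|X(\hat\beta^*-\tilde\beta)\|=o_p(1).$$

This is strong enough to keep the true predictors, exclude the others, and transfer the limit law from $\tilde\beta$ to $\hat\beta^*$.

### 2.3 Relation to earlier arguments

The closest precedent is Zhang (2013). To analyze a multi-stage procedure with sub-Gaussian errors, he compares a weighted lasso with oracle least squares, and controls the oracle coefficients and residual correlations by a union bound. Fan, Xue and Zou (2014) use such a comparison when the weights vanish on $\mathcal A$. Excluding a variable by its stationarity equation, once an error bound is available, is the method of Zou (2006) for fixed $p$; see also Amann and Schneider (2018). We claim none of these devices as new. Our contribution is to combine them so that one inequality gives the whole theorem.

Another established route solves the KKT equations with a prescribed sign vector and then checks the solution (Huang, Ma and Zhang, 2008; Zhang, Jeng and Liu, 2008). Those results allow $p>n$, but they assume light-tailed errors and conditions on $X_{\mathcal A^c}^TX_{\mathcal A}\Sigma_{\mathcal A}^{-1}$, so they do not cover (a)–(f). Our proof constructs no candidate solution, and it involves neither a sign vector nor this matrix.

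## 3 An Example in the Boundary Case

The error term called $K_2$ by Qian and Yang has order $p\,\ell^{-2/(1+\gamma)}$. Their argument therefore requires

$$\ell/p^{(1+\gamma)/2}\to\infty. \tag{2}$$

This follows from (e) if $p=O(n^\nu)$, but (d) gives only $p=n^{\nu+o(1)}$. For $\nu>0$, we will close the gap with the moment condition (c). For $\nu=0$ and unbounded $p$, an additional assumption is unavoidable, as the following example shows.

Take standard normal errors, $\gamma=1$ and, for large $n$,

$$p=\lfloor\log n\rfloor,\qquad x_{ij}=\sqrt2\cos(2\pi ij/n),\qquad \beta=(1,0,\dots,0)^T,\qquad \ell=\log p.$$

The columns are centered, $C_n=I$, and (a)–(f) hold with $\nu=0$. The variables $g_j=\sqrt n\,\hat\beta(\mathrm{ols})_j$, $j\ge2$, are independent standard normal. Problem (1) separates over coordinates, and predictor $j\ge2$ is selected exactly when $2g_j^2>\hat\sigma\log p$. Hence

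$$P(\mathcal A_n^*=\mathcal A)\le P(\hat\sigma>2)+\{1-P(g_2^2>\log p)\}^{p-1}\to0,$$

since $\hat\sigma\to1$ in probability and $P(g_2^2>\log p)\sim\sqrt{2/(\pi p\log p)}$.

Theorem 1 therefore adds a condition in this case only. The added condition is weaker than (2).

## 4 Further Extensions

Theorem 2 below needs neither the upper eigenvalue bound in (a) nor the first half of (e), and it replaces $p$ by $q$ in (f). Under (2), finite error variance is enough. It also recovers the conclusion of Qian and Yang's auxiliary Theorem 3, because a minimizer of (1) that is supported on $\mathcal A$ solves the problem restricted to $\mathcal A$.

Their fixed-dimensional setting has $\gamma=1$, fixed $p$ and $\beta$, $C_n\to C$ nonsingular, $\lambda_n/\sqrt n\to\infty$ and $\lambda_n/n\to0$. Here Theorem 2 with $k=2$ gives consistent selection and $\sqrt n(\hat\beta^*-\tilde\beta)\to0$ in probability. Thus SEA-lasso has the usual normal limit exactly when oracle least squares does, for instance under (b).

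Finally, the standard errors enter the proof only through the bounds $\hat\sigma\le\sqrt n\,s_j\le\hat\sigma/\sqrt b$. These survive any data-dependent permutation of $s_1,\dots,s_p$. Both theorems therefore hold, under the same hypotheses, for Qian and Yang's two-stage variant NSEA-lasso, which uses such a permutation.

## 5 Appendix: Theorems and Proofs

Theorem 1 is the theorem of Qian and Yang, with the correction explained in section 3.

**Theorem 1.** Assume (a)–(f). If $\nu=0$ and $p$ is unbounded, assume also that $\ell/p^{(1+\gamma)/(2+\delta)}\to\infty$. Then:

1. Consistency: $P(\mathcal A_n^*=\mathcal A)\to1$.
2. Asymptotic normality: $\alpha^T\Sigma_{\mathcal A}^{1/2}(\hat\beta_{\mathcal A}^*-\beta_{\mathcal A})\xrightarrow{d}N(0,\sigma^2)$ for every nonrandom sequence of unit vectors $\alpha=\alpha_n\in\mathbb R^q$.

We deduce it from the following comparison with the oracle.

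**Theorem 2.** Suppose that $\lambda_{\min}(C_n)\ge b>0$ and $p/n\to0$. Suppose also that, for some fixed $k\ge2$, $E|\epsilon_1|^k<\infty$ and

$$\ell/p^{(1+\gamma)/k}\to\infty,\qquad \sqrt q\,\ell/\tau^\gamma\to0. \tag{3}$$

Then $P(\mathcal A_n^*=\mathcal A)\to1$, and $\|X(\hat\beta^*-\tilde\beta)\|\to0$ in probability.

We use the Marcinkiewicz–Zygmund inequality (Chow and Teicher, 1997, section 10.3). It states that, for independent centered $\xi_i$ and $k\ge2$, $E|\sum_i\xi_i|^k\le c_kE(\sum_i\xi_i^2)^{k/2}$, where $c_k$ depends only on $k$. Combined with Jensen's inequality, it gives

$$E|a^T\epsilon|^k\le c_k\|a\|^kE|\epsilon_1|^k\quad\text{for nonrandom }a\in\mathbb R^n. \tag{4}$$

For $k=2$ this is just the variance formula.

**Proof of Theorem 2.** Let $Z=X/\sqrt n$. Its columns $z_j$ are unit vectors, and $\|Zv\|\ge\sqrt b\,\|v\|$ for all $v$. Let $\theta,\hat\theta,\bar\theta,\tilde\theta$ be $\sqrt n$ times $\beta,\hat\beta^*,\hat\beta(\mathrm{ols}),\tilde\beta$, respectively. Then $\hat\theta$ minimizes

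$$L(v)=\|y-Zv\|^2+\sum_j\mu_j|v_j|,\qquad \mu_j=\ell\,\big(\sqrt n\,s_j/|\bar\theta_j|\big)^\gamma.$$

The oracle residual $r=y-Z\tilde\theta$ is the projection of $\epsilon$ onto the orthogonal complement of $\{z_j:j\in\mathcal A\}$.

*Step 1: the event.* Define $m>0$ by $4m^{1+\gamma}=\ell(\sigma/2)^\gamma$. By (3), $p/m^k\to0$ and $\tau^\gamma/m^{1+\gamma}\to\infty$. In particular $m\to\infty$, and $\tau\ge2m$ for large $n$.

Let $\mathcal E_n$ be the event that $\sigma/2\le\hat\sigma\le2\sigma$ and that the $2p$ variables

$$\bar\theta_j-\theta_j\ \ (1\le j\le p),\qquad \tilde\theta_j-\theta_j\ \ (j\in\mathcal A),\qquad z_j^Tr\ \ (j\notin\mathcal A)$$

are all at most $m$ in absolute value. Each variable has the form $a^T\epsilon$ with $a$ nonrandom. In the first two groups $\|a\|^2$ is a diagonal entry of $(Z^TZ)^{-1}$ or $(Z_{\mathcal A}^TZ_{\mathcal A})^{-1}$, so it is at most $1/b$. In the third group $\|a\|\le1$. By (4) and Markov's inequality, the probability that any of them exceeds $m$ in absolute value is $O(p/m^k)\to0$.

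Moreover, $(n-p)\hat\sigma^2=\|\epsilon\|^2-\|H\epsilon\|^2$, where $H$ is the hat matrix and $E\|H\epsilon\|^2=p\sigma^2=o(n)$. The law of large numbers gives $\hat\sigma\to\sigma$ in probability. Thus $P(\mathcal E_n)\to1$. The rest of the proof is deterministic: we work on $\mathcal E_n$ with $n$ large.

*Step 2: the weights.* Since $(C_n)_{jj}=1$, the Cauchy–Schwarz inequality and the eigenvalue bound give $1\le(C_n^{-1})_{jj}\le1/b$. Hence $\sigma/2\le\sqrt n\,s_j\le2\sigma/\sqrt b$. Also $|\bar\theta_j|\le m$ for $j\notin\mathcal A$, and $|\bar\theta_j|\ge\tau/2$ for $j\in\mathcal A$. By the definition of $m$ and by (3),

$$\mu_j\ge4m\quad(j\notin\mathcal A),\qquad \frac{\|\mu_{\mathcal A}\|}{\sqrt b}\le\rho_n:=\ell\sqrt{\frac qb}\,\Big(\frac{4\sigma}{\sqrt b\,\tau}\Big)^\gamma\to0. \tag{5}$$

*Step 3: the comparison.* Put $u=\hat\theta-\tilde\theta$, so that $y-Z\hat\theta=r-Zu$. Recall that $z_j^Tr=0$ on $\mathcal A$ and $\tilde\theta_j=0$ off $\mathcal A$. Expanding the square and using (5), we get

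$$
\begin{aligned}
0\ge L(\hat\theta)-L(\tilde\theta)
&\ge\|Zu\|^2-\sum_{j\in\mathcal A}\mu_j|u_j|+\sum_{j\notin\mathcal A}\big(\mu_j-2|z_j^Tr|\big)|u_j|\\
&\ge\|Zu\|^2-\|\mu_{\mathcal A}\|\,\|u\|\\
&\ge\|Zu\|^2-\rho_n\|Zu\|.
\end{aligned}
$$

Therefore $\|X(\hat\beta^*-\tilde\beta)\|=\|Zu\|\le\rho_n$, which proves the second assertion.

For $j\in\mathcal A$, it follows that $|\hat\theta_j|\ge\tau-m-\rho_n/\sqrt b>0$. If $\hat\theta_j\neq0$ for some $j\notin\mathcal A$, then the $j$th partial derivative of $L$ at $\hat\theta$ exists and is zero, so

$$4m\le\mu_j=2|z_j^T(r-Zu)|\le2m+2\rho_n.$$

This is impossible once $\rho_n<m$. Hence $\mathcal A_n^*=\mathcal A$. □

**Proof of Theorem 1.** We apply Theorem 2 with $k=2+\delta$. Condition (d) gives $p/n\to0$, and (f) gives the second limit in (3). If $\nu>0$, then $p^{1/k}=n^{\nu/k+o(1)}=O(n^{\nu/2})$. The bound $p^{1/k}=O(n^{\nu/2})$ also holds if $p$ is bounded. In both cases (e) gives the first limit in (3), and in the remaining case that limit is assumed. This proves part 1.

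On the event $\mathcal A_n^*=\mathcal A$,

$$|\alpha^T\Sigma_{\mathcal A}^{1/2}(\hat\beta_{\mathcal A}^*-\tilde\beta_{\mathcal A})|\le\|X(\hat\beta^*-\tilde\beta)\|,$$

and the right side is $o_p(1)$ by Theorem 2. It therefore suffices to prove part 2 for $\tilde\beta$. We have

$$\alpha^T\Sigma_{\mathcal A}^{1/2}(\tilde\beta_{\mathcal A}-\beta_{\mathcal A})=a^T\epsilon,\qquad a=X_{\mathcal A}\Sigma_{\mathcal A}^{-1/2}\alpha.$$

Here $\|a\|=1$, and $\max_ia_i^2\le\max_i\sum_jx_{ij}^2/(bn)\to0$ by (a) and (b). For every $t>0$,

$$\sum_iE\big[a_i^2\epsilon_i^2\,I(|a_i\epsilon_i|>t)\big]\le E\big[\epsilon_1^2\,I(|\epsilon_1|>t/\max_i|a_i|)\big]\to0.$$

Lindeberg's central limit theorem gives $a^T\epsilon\xrightarrow{d}N(0,\sigma^2)$. □
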